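# The Worst-Case Price of Agreeing on Estimates over Large Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much statistical efficiency a large network can lose when its agents share point estimates instead of beliefs. Each of $n$ Bayesian agents holds a data set of privately known size and quality. The data sets are conditionally i.i.d. from a regular parametric model, and the common prior has a continuous density on a compact convex set. Under a separability condition, we prove that every posterior mean on which the agents can agree has mean squared error at most $(\kappa+\bar\Delta+o(1))/n$. Here $\kappa/n$ is the averaged Cramér–Rao bound, and the price $\bar\Delta$ is given by an explicit convex problem. On any strongly connected network of diameter $D$, exchanging posterior means achieves this bound, up to any fixed $\epsilon/n$, in $O(nD^2)$ rounds. For finite alphabets and positive priors the constant is sharp. Using a public signal, it is attained by exact agreements in dimension one, and by agreements within $o(1/n)$ in every dimension. For a scalar parameter in this setting, all agreements are asymptotically efficient if and only if the population likelihood is unimodal. The price can be an arbitrarily large multiple of $\kappa$. For finite alphabets, it becomes negligible once a small share of the samples is concentrated in large data sets, each of which identifies the parameter.

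*Index Terms*—Distributed Estimation, Bayesian Agreement, Social Learning, Asymptotic Efficiency, Estimating Functions.

## I. INTRODUCTION

Bayesian agents who keep reporting their estimates to each other end up agreeing [1], [2], [3], [4], but their common estimate may be worse than that of a fusion center. Later work has found conditions that exclude such a loss, including Gaussian signals of known precision [5], separable information structures [6], [7], and substitutable signals [8]. For conditionally independent signals, agreement has been shown to imply learning when the state is binary [9], [10], and when the agents come to share their entire posterior [11]. In sensor networks, designed fusion rules reach centralized accuracy by circulating precisions or gains together with the estimates [12], [13].

Rahimian and Jadbabaie [14] compare the two kinds of messages in networks whose data vary in size and quality. Their rules for combining estimates have to be tuned to the sample sizes. Their rules for combining beliefs do not, since a belief carries its own precision, and they conclude in favor of the latter. This leaves open whether the difficulty lies in particular update rules or in the estimates themselves. We take up this question by letting the agents use their estimates rationally. We bound the resulting loss for general parametric models, and for finite alphabets we determine its worst case. The loss turns out to be governed by the shape of the population likelihood far from the true parameter.

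### A. The Model, Problem Statements and Organization

An unknown $\theta$ is drawn from a common prior with a continuous density $\nu$ on a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior.[^1] Agent $i\in[n]$ holds a data set $x_i$. Given $\theta$, the data sets are i.i.d. with density $p_\theta$.

Heterogeneity is part of the data. For instance, $x_i$ may consist of a sensor type $\tau_i$ and a sample size $n_i\ge0$, drawn independently of $\theta$, together with $n_i$ samples from $\ell_{\tau_i}(\cdot|\theta)$. The model stays fixed as $n$ grows, so an individual data set does not become large.

[^1]: We write $[n]=\{1,\dots,n\}$. The symbol $\mathbb E_\theta$ denotes expectation given $\theta$, while $\mathbb E$ also averages over the prior. Norms are Euclidean, $F'$ is the Jacobian of $F$, and $\operatorname{Sym}A=(A+A^T)/2$. For a statistic $f$, its network average is $\bar f=n^{-1}\sum_i f(x_i)$. Positive constants $c,C$ may change from line to line.

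We assume throughout that the model is *regular*:

- The densities $p_\theta$ are positive, and distinct points of $\Theta$ give distinct distributions.
- On a neighborhood of $\Theta$, $\log p_\theta(x)$ is three times continuously differentiable in $\theta$. Its derivatives of orders one to three are bounded by a function $H(x)\ge1$ with $\sup_\theta\mathbb E_\theta H^3<\infty$.
- With $\psi_\theta=\nabla\log p_\theta$, the Fisher information $J(\theta)=\mathbb E_\theta\{\psi_\theta\psi_\theta^T\}$ is positive definite.

A fusion center would report $M=\mathbb E\{\theta\mid x_1,\dots,x_n\}$. Its risk is $(\kappa+o(1))/n$, where $\kappa=\int\operatorname{tr}(J^{-1})\,\nu\,d\theta$. This is classical (cf. [15]), and Appendix A proves the form that we use.

An *estimate* is a $\Theta$-valued function $a$ of all the data and of an independent random seed. We call it a *$\delta$-agreement* if every agent $i$ has a $\sigma$-field $\mathcal F_i\supset\sigma(x_i)$ such that
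$$\mathbb E\,\big|a-\mathbb E\{\theta\mid\mathcal F_i\}\big|^2\le\delta^2. \tag{1}$$
An *exact agreement* has $\delta=0$; equivalently, $a=\mathbb E\{\theta\mid a,x_i\}$ for all $i$. These are the unanimous complete social learning equilibria of [10] under quadratic loss. Every estimate satisfies
$$\mathbb E|a-\theta|^2=\mathbb E|M-\theta|^2+\mathbb E|a-M|^2, \tag{2}$$
so our problem is to find how large $n\,\mathbb E|a-M|^2$ can be for an agreement.

Section II bounds this quantity, and Section III gives a finite-time version for networks. Section IV shows that the bound is attained and characterizes efficiency. Section V examines unequal sample sizes, and Section VI concludes. The proofs are collected in the appendix.

## II. THE PRICE OF AGREEING ON AN ESTIMATE

Let $f$ be an $\mathbb R^d$-valued statistic of one data set with $|f|\le CH$. Define
$$F(\theta)=\mathbb E_\theta f,\qquad B_f(m)=\operatorname{Sym}F'(m)-I,$$
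$$f_m^\perp=f-F(m)-F'(m)J(m)^{-1}\psi_m,\qquad \Gamma_f(m)=\mathbb E_m\{f_m^\perp (f_m^\perp)^T\}.$$
Thus $\Gamma_f$ is the covariance that remains after regressing $f$ on the score. We call $f$ a *guide at $m\in\Theta$* if $B_f(m)\succ0$ and
$$\langle\theta-m,\;F(\theta)-F(m)\rangle>|\theta-m|^2\quad\text{for all }\theta\in\Theta\setminus\{m\}. \tag{3}$$
On average, a guide points from the candidate value $m$ toward the truth, wherever the truth lies. The model is *separable* if there is a guide at every $m\in\Theta$. This is a counterpart of the separability conditions in [6], [7]. We define the *price* by
$$\Delta(m)=\inf_{f\text{ guide at }m}\ \tfrac14\operatorname{tr}\!\big(B_f(m)^{-1}\Gamma_f(m)\big),\qquad \bar\Delta=\int\Delta\,\nu\,d\theta, \tag{4}$$
with $\inf\emptyset=\infty$. Both the objective and the feasible set in (4) are convex in $f$.

**Theorem 1** (Price of Agreement). *Suppose that the model is regular and separable. Then $\bar\Delta<\infty$, and for every $\epsilon>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\delta\geq 0$, every $\delta$-agreement $a$ satisfies*
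$$\mathbb E|a-M|^2\le\frac{\bar\Delta+\epsilon}{n}+C\delta.$$

To see where (4) comes from, note that no agent can improve an exact agreement using her own data. Hence $w=M-a$ is orthogonal to
$$\bar f-F(a)=F(M)-F(a)+\eta,\qquad \eta=\bar f-F(M).$$
The residual $\eta$ has covariance close to $\Gamma_f/n$. Condition (3) controls large values of $w$, and completing the square for small $w$ gives (4).

**Corollary 1** (Efficient Agreement). *Suppose that a regular model satisfies*
$$\langle\theta-m,\mathbb E_\theta\psi_m\rangle>0\quad\text{for all distinct }\theta,m\in\Theta. \tag{5}$$
*Then it is separable and $\bar\Delta=0$. Consequently, every sequence of $o(1/n)$-agreements has $n\,\mathbb E|a-M|^2\to0$ and $n\,\mathbb E|a-\theta|^2\to\kappa$.*

Condition (5) is preserved under mixing sensor types and sample sizes, because scores add. It holds in the following cases.

- For an exponential family parametrized by its mean, $\mathbb E_\theta\psi_m=J(m)(\theta-m)$.
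- For a concave log-likelihood, the left side of (5) is at least $D_{KL}(p_\theta\|p_m)$.
- For Cauchy location samples, $\mathbb E_\theta\psi_m=2(\theta-m)/(4+(\theta-m)^2)$.

The first case is the setting of [14, Section IV]. There, agreement reproduces the estimator weighted by the sample sizes up to $o_P(n^{-1/2})$, although no sample size needs to be transmitted.

## III. DISTRIBUTED ESTIMATION IN FINITE TIME

Now place the agents on a strongly connected directed graph of diameter $D$, and let $\mathcal N_i$ be the set of agents whom $i$ hears. Agent $i$ may also start with side information $y_i$, which is an arbitrary function of all the data and the seed. The graph and the joint distribution of all variables are commonly known.

> Agent $i$ starts from $\mathcal F_{i,0}=\sigma(x_i,y_i)$. In each round she reports her posterior mean and records the reports of her neighbors:
> $$\mu_{i,t}=\mathbb E\{\theta\mid\mathcal F_{i,t}\},\qquad \mathcal F_{i,t+1}=\mathcal F_{i,t}\vee\sigma(\mu_{j,t}:j\in\mathcal N_i). \tag{I}$$

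**Theorem 2** (Finite-Time Estimation). *Suppose that the model is regular and separable. For every $\epsilon>0$ there are $C$ and $n_0$, independent of the graph and the side information, such that under* (I)
$$\mathbb E|\mu_{i,t}-M|^2\le\frac{\bar\Delta+\epsilon}{n}+\frac{CD^2}{t}$$
*for all $n\ge n_0$, $i\in[n]$ and $t\ge1$.*

The first term is statistical, and the second is the only place where the network enters. Degrees and spectral gaps play no role. In particular, under (5) every agent is asymptotically efficient as soon as $t/(nD^2)\to\infty$. For Gaussian signals of known precision, [5] obtains exact pooling in finitely many rounds by linear algebra. Theorem 2 does not require any explicit form for the updates.

## IV. WORST-CASE AGREEMENTS

In this section the data sets take values in a finite set $\mathcal X$. Let $q$ be their empirical distribution, so that $M$ is a function of $q$. Define
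$$g(\theta,m)=J(m)^{-1}\,\mathbb E_\theta\psi_m,$$
the expected Fisher scoring step from $m$ when the truth is $\theta$. We call an interior point $m$ *misled* if no nonzero $d\times d$ matrix $A$ satisfies $\langle\theta-m,A\,g(\theta,m)\rangle\ge0$ for all $\theta\in\Theta$. By compactness, the misled points form an open set.

Since $g(\theta,m)=\theta-m+O(|\theta-m|^2)$, for $d=1$ an interior point $m$ is misled exactly when $(\theta-m)\,g(\theta,m)<0$ for some $\theta$.

The extremal agreements have the following form.

> Given the data, a public signal $a$ is drawn from a sub-probability density $K(\cdot,q)$, and with the remaining probability $a=M$. Locally in $m$, the density is a nonnegative combination of kernels
> $$K_n(m,q)=n^{d/2}\varphi\big(\sqrt n\,(q-p_m)\big)+\frac{\gamma(M)}{n}. \tag{II}$$

An announced value is usually within $O(n^{-1/2})$ of $M$, but with probability of order $1/n$ it is far away. Through each of these two possibilities, an agent's own data move her estimate by order $1/n$. When the scoring step can point the wrong way, the two effects can be made to cancel, and nobody has a reason to revise.

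**Theorem 3** (Attainment of the Price). *Suppose that the model is regular, $\mathcal X$ is finite, and $\nu>0$ on $\Theta$.*

*(i) There is a sequence of $o(1/n)$-agreements with $\liminf_n n\,\mathbb E|a-M|^2\ge\bar\Delta$.*

*(ii) There is a sequence of exact agreements with $\liminf_n n\,\mathbb E|a-M|^2\ge\int_{\{m\text{ misled}\}}\Delta\,\nu\,dm$.*

For separable models, part (i) matches Theorem 1. If guides are missing on a set of positive measure, it shows that even the rate $1/n$ can fail. If an exact agreement $a$ is given to all agents as side information, then (I) stays at $a$ forever, on every network.

**Corollary 2** (Characterization of Efficiency). *Under the assumptions of Theorem 3, suppose also that $d=1$ and that the model is separable. Then*
$$\lim_{n\to\infty}\ \sup_{a\text{ exact agreement}}n\,\mathbb E|a-\theta|^2=\kappa+\bar\Delta.$$
*Moreover, $\bar\Delta=0$ if and only if, for every $\theta\in\Theta$, the population log-likelihood $m\mapsto\mathbb E_\theta\log p_m$ on $\Theta$ is nondecreasing for $m\le\theta$ and nonincreasing for $m\ge\theta$.*

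The ratio $\bar\Delta/\kappa$ can be arbitrarily large. Take the uniform prior on $[1/4,3/4]$. Each agent reads one bit from a coarse or a fine sensor, with equal probabilities, and knows which one she used. The coarse bit equals one with probability $\theta$, and the fine bit with probability $\frac12+\frac14\sin\Omega\theta$. The statistic that equals four times the bit for a coarse sensor, and zero otherwise, is a guide everywhere. Also $J(\theta)\ge2+\frac18\Omega^2\cos^2\Omega\theta$, so $\kappa\to0$ as $\Omega\to\infty$.

Every statistic has $F(\theta)=b_0+b\theta+b_1\sin\Omega\theta$ and $\operatorname{Var}_mf\ge3b^2/8$. Let $f$ be a guide at a point $m$ with $|\sin\Omega m|\le\frac12$ and $m+2\pi/\Omega\le\frac34$. Condition (3) at $\theta=m+2\pi/\Omega$ gives $b>1$. At the minimizer of $b_1\sin\Omega\theta$ within that period, it gives $|b_1|\Omega<4\pi b$. Therefore $1<F'(m)<14b$, and for large $\Omega$,
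$$\Gamma_f(m)=\operatorname{Var}_mf-F'(m)^2/J(m)\ge b^2/4.$$
Thus $\Delta(m)\ge1/224$ on a set whose prior mass tends to $1/3$. As $\Omega$ grows, the fusion center's constant $\kappa$ tends to zero, while $\bar\Delta$ stays above $1/700$.

## V. HETEROGENEOUS SAMPLE SIZES

Suppose now that agent $i$ holds $n_i$ i.i.d. samples from a regular model $\ell(\cdot|\theta)$ on a finite alphabet. The sizes $n_i$ are i.i.d., independent of $\theta$, and have a finite third moment.

**Theorem 4** (A Few Large Data Sets). *There are $c,C,k_0>0$, depending only on $\ell$ and $\Theta$, with the following property. If $k\ge k_0$ and $\alpha_k:=\mathbb P\{n_i\ge k\}>0$, then the model is separable and*
$$\sup_{m\in\Theta}\Delta(m)\le Ce^{-ck}/\alpha_k.$$

For example, give $k$ samples to a fraction $e^{-ck/2}$ of the agents and one sample to everybody else. As $k$ grows, the share of the samples held by the first group vanishes, and $\kappa$ tends to its single-sample value. Nevertheless $\bar\Delta\to0$. This applies to the example of Section IV, where a sample is a sensor type together with its bit. Agents with large data sets can recognize a distant false value by themselves, and this is enough to make the whole network nearly efficient.

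## VI. CONCLUDING REMARKS

Several tools in our proofs come from earlier work. Testing an agreement against sums of private statistics is the idea of DeMarzo and Skiadas [6] and Ostrovsky [7], who use it to decide whether aggregation is exact. The telescoping argument behind Theorem 2 follows Aaronson [16]. Treating all information structures through linear constraints is the approach of Bergemann and Morris [17]. Our treatment of the fusion center uses Le Cam's one-step estimator [15] and the integration by parts behind the van Trees inequality [18]. The new elements are the formula (4), its attainment, and their consequences. In Godambe's theory [19], the score is the best estimating function on local grounds. For agreements the global constraint (3) matters as well, and $\Delta$ measures the cost of departing from the score in order to meet it.

The results have limits. Rule (I) is a benchmark of rational behavior, and we do not claim that it is easy to compute. The lower bounds require a finite alphabet and concern the worst information structure; they do not assert that (I) is inefficient when started without side information. For $d\ge2$, exact agreements are shown to attain only the part of the price that comes from misled points.

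Within these limits, the comparison in [14] takes a different form for Bayesian agents: *private sample sizes alone do not make estimates inefficient messages; the worst-case loss comes from a misleading likelihood, and unequal sample sizes can nearly remove it.*

## APPENDIX
## PROOFS OF THE MAIN RESULTS

Regularity allows us to integrate derivatives along segments of $\Theta$ and apply Fubini's theorem. For $|f|\le CH$, this gives $F'(\theta)=\mathbb E_\theta\{f\psi_\theta^T\}$, $\mathbb E_\theta\psi_\theta=0$ and $\mathbb E_\theta\nabla\psi_\theta=-J(\theta)$. It also shows that $F'$, $J$ and $\Gamma_f$ are Lipschitz on $\Theta$.

### A. Proof of Theorem 1, Price of Agreement

*Step 1: guides persist.* Let $f$ be a guide at $m_0$, and let $0\prec B\prec B_f(m_0)$. There are $c,r>0$ and a neighborhood $U$ of $m_0$ in $\Theta$ such that, for $m\in U$, $\theta\in\Theta$ and $v=\theta-m$,
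$$\langle v,F(\theta)-F(m)\rangle\ge\begin{cases}|v|^2+c|v|^2&\text{always},\\ |v|^2+v^TBv&\text{if }|v|\le r.\end{cases} \tag{6}$$
Indeed, choose $r$ so that $B_f\succ B$ within distance $2r$ of $m_0$, and integrate $F'$ along the segment. For $|v|\ge r$, use (3) and compactness, shrinking $U$ if necessary. Hence $f$ is a guide near $m_0$, and $\Delta$ is upper semicontinuous. Under separability it is therefore bounded.

Choose a continuous function $\Delta_+>\Delta$ with $\int\Delta_+\nu<\bar\Delta+\epsilon/2$. By compactness, there are finitely many triples $(f_l,B_l,U_l)$ that satisfy (6) with common $c,r$, such that the $U_l$ cover $\Theta$ and
$$\tfrac14\operatorname{tr}(B_l^{-1}\Gamma_{f_l})<\Delta_+\quad\text{on }U_l. \tag{7}$$
Let $(\omega_l)$ be a Lipschitz partition of unity subordinate to this cover. We may later decrease $r$ without changing anything else.

*Step 2: the fusion center.* Put $Z=J(\theta)^{-1}\bar\psi_\theta$, so that $n\mathbb E|Z|^2=\kappa$. We show that
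$$n\,\mathbb E|M-\theta-Z|^2\to0. \tag{8}$$
Stack the $f_l$ into one statistic $S$. By (6), $|\mathbb E_\theta S-\mathbb E_mS|\ge|\theta-m|$. Let $\zeta$ be the sum of the norms of the deviations of the network averages of $S$, $\psi_\theta$, $\nabla\psi_\theta$ and $H$ from their means given $\theta$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\zeta^3=O(n^{-3/2})$.

A measurable minimizer $\tilde\theta$ of $|\bar S-\mathbb E_mS|$ over $m\in\Theta$ satisfies $|\tilde\theta-\theta|\le2\zeta$. On $\{\zeta\le1\}$, Taylor's formula yields
$$\tilde\theta+J(\tilde\theta)^{-1}\bar\psi_{\tilde\theta}=\theta+Z+O(\zeta^2).$$
The projection of this estimator onto $\Theta$ has squared error at most $|Z|^2+C\zeta^3$. The same bound holds on $\{\zeta>1\}$, because $\Theta$ is bounded. Since $M$ minimizes the risk, $n\mathbb E|M-\theta|^2\le\kappa+o(1)$.

Next let $\beta(\theta)=\mathbb E_\theta M$. Then $\beta'=n\,\mathbb E_\theta\{(M-\theta)Z^T\}J$, which is bounded in $L^2(\nu)$, uniformly in $n$, by the Cauchy–Schwarz inequality. Let $V$ be a smooth matrix field with compact support in $\{\theta\in\operatorname{int}\Theta:\nu(\theta)>0\}$. Integration by parts gives
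$$\Big|\int\operatorname{tr}\big((\beta'-I)V\big)\,d\theta\Big|\le C\int|\beta-\theta|\,\nu\,d\theta\to0.$$
The fields $V/\nu$ approximate $J^{-1}$ in $L^2(\nu)$, so
$$n\,\mathbb E\langle M-\theta,Z\rangle=\int\operatorname{tr}(\beta'J^{-1})\,\nu\,d\theta\to\kappa.$$
Expanding the square proves (8).

Since $\sqrt nZ$ is bounded in $L^3$, (8) shows that $n|M-\theta|^2$ is uniformly integrable. As $|M-\theta|$ is bounded and tends to zero in probability, $n\mathbb E|M-\theta|^4\to0$.

Put $\eta_l=\bar f_l-F_l(M)$. It differs from the network average of $(f_l)^\perp_\theta$ by at most $C|M-\theta-Z|+C|M-\theta|^2$, which is $o(n^{-1/2})$ in $L^2$. Therefore $n|\eta_l|^2$ is uniformly integrable, and for every continuous function $\chi$ on $\Theta$,
$$n\,\mathbb E\{\chi(M)\,\eta_l\eta_l^T\}\to\int\chi\,\Gamma_{f_l}\,\nu\,d\theta. \tag{9}$$

*Step 3: orthogonality.* Define $h(m,x)=\sum_l\omega_l(m)(f_l(x)-F_l(m))$, and let $a_i=\mathbb E\{\theta\mid\mathcal F_i\}$. Since $h(a_i,x_i)$ is $\mathcal F_i$-measurable,
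$$\mathbb E\langle\theta-a_i,h(a_i,x_i)\rangle=0.$$
The map $m\mapsto\langle\theta-m,h(m,x)\rangle$ is $CH(x)$-Lipschitz. By (1), replacing $a_i$ with $a$ changes this expectation by at most $C\delta$. Average over $i$ and condition on the data and the seed, which replaces $\theta$ with $M$. With $w=M-a$, we obtain
$$\mathbb E\sum_l\omega_l(a)\,\big\langle w,\;F_l(M)-F_l(a)+\eta_l\big\rangle\le C\delta. \tag{10}$$

Suppose that $a\in U_l$. If $|w|\le r$, then (6) and completing the square bound the inner product in (10) from below by $|w|^2-\frac14\eta_l^TB_l^{-1}\eta_l$. In this case we also have $\omega_l(a)\le\omega_l(M)+Cr$. If $|w|>r$, the inner product is at least
$$|w|^2+c|w|^2-|w||\eta_l|\ge|w|^2-\frac{|\eta_l|^2}{4c}\mathbb 1\{|\eta_l|>cr\}.$$
Consequently,
$$\mathbb E|w|^2\le C\delta+\frac14\sum_l\mathbb E\big\{(\omega_l(M)+Cr)\,\eta_l^TB_l^{-1}\eta_l\big\}+\frac1{4c}\sum_l\mathbb E\big\{|\eta_l|^2\mathbb 1\{|\eta_l|>cr\}\big\}.$$
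The last two terms do not depend on $a$. The final one is $o(1/n)$ by uniform integrability. By (7) and (9), $n$ times the other has a limit of at most $\bar\Delta+\epsilon/2+Cr$. Choosing $r$ small and then $n_0$ large proves the theorem.

For Corollary 1, the Jacobian of $\theta\mapsto\mathbb E_\theta\psi_m$ at $m$ is $J(m)\succ0$. Together with (5) and compactness, this makes a large multiple of $\psi_m$ a guide at $m$. This guide has $\Gamma_f(m)=0$, so $\Delta(m)=0$. The remaining claims follow from Theorem 1, (2) and (8). $\square$

### B. Proof of Theorem 2, Finite-Time Estimation

Let $R(i,t)=\mathbb E|\mu_{i,t}-M|^2$. For $j\in\mathcal N_i\cup\{i\}$, the report $\mu_{j,t}$ is $\mathcal F_{i,t+1}$-measurable. Orthogonality and (2) give
$$\mathbb E|\mu_{i,t+1}-\mu_{j,t}|^2=R(j,t)-R(i,t+1). \tag{11}$$
Put $R_k=R(1,2kD)$. Starting at time $2kD$, follow a walk from agent $1$ to agent $i$ in $D$ rounds and back in $D$ more, pausing where needed. The quantities (11) along this walk sum to $R_k-R_{k+1}$. Applying the Cauchy–Schwarz inequality to the first half,
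$$\mathbb E|\mu_{i,(2k+1)D}-\mu_{1,2kD}|^2\le D(R_k-R_{k+1}).$$
Hence $\mu_{1,2kD}$ is a $\delta$-agreement with $\delta^2=D(R_k-R_{k+1})$.

By Theorem 1, the nonincreasing sequence $z_k=R_k-(\bar\Delta+\epsilon)/n$ satisfies $z_k\le C\sqrt{D(z_k-z_{k+1})}$. Whenever $z_{k+1}>0$, it follows that
$$\frac1{z_{k+1}}-\frac1{z_k}\ge\frac{z_k-z_{k+1}}{z_k^2}\ge\frac1{C^2D}.$$
Thus $z_k\le C^2D/k$ for all $k\ge1$. For $t\ge3D$, take $k=\lfloor(t-D)/(2D)\rfloor\ge t/(5D)$. Then (11) gives $R(i,t)\le R_k$, which proves the bound. For $t<3D$, the bound follows from the boundedness of $\Theta$. $\square$

### C. Proof of Theorem 3, Attainment of the Price

Regard $p_\theta$ and $q$ as vectors in $\mathbb R^{\mathcal X}$. Let $W$ be the subspace of vectors with zero sum, and write $f\cdot y=\sum_xf(x)y(x)$. Regularity and compactness give
$$|p_\theta-p_m|\ge c|\theta-m|\quad\text{for all }\theta,m\in\Theta. \tag{12}$$
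In particular, a minimum distance estimator has vanishing risk, so $M\to\theta$ in probability.

Fix an interior point $m_0$. Let $\dot p:\mathbb R^d\to W$ be the Jacobian of $p_\theta$ at $m_0$, and define $\lambda(y)=J(m_0)^{-1}\psi_{m_0}\cdot y$ on $W$. Then $\lambda(\dot ps)=s$. Let $\Xi$ be the Gaussian limit of $\sqrt n(q-p_{m_0})$ under $\theta=m_0$, and set $G=\Xi-\dot p\lambda(\Xi)$. We have $\lambda(G)=0$, and $f\cdot G$ is a centered Gaussian vector with covariance $\Gamma_f(m_0)$.

A *design* is a pair $(\varphi,\gamma)$ of nonnegative continuous functions, on $W$ and $\Theta$ respectively, such that $\varphi$ has compact support and
$$\int\varphi(y+\dot ps)\,ds\le1\ \text{ for all }y\in W,\qquad \mathbb E\int\varphi(G+\dot ps)\,ds\ge\tfrac12.$$
The designs form a convex set. With $K_n$ as in (II) and $w=M-m$, define
$$T_n(m)=\mathbb E\Big\{K_n(m,q)\,\big(\sqrt n\,w,\ \ n\,w\otimes(q-p_m),\ \ n|w|^2\big)\Big\},$$
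an element of $\mathbb R^d\times(\mathbb R^d\otimes W)\times\mathbb R$. The first two components measure disagreement, and the third measures loss.

*Step 1: limits.* We claim that, as $n\to\infty$ and $m\to m_0$ jointly, $T_n(m)$ converges to
$$\begin{aligned}T(\varphi,\gamma)={}&\nu(m_0)\,\mathbb E\int\varphi(G+\dot ps)\,\big(s,\ s\otimes(G+\dot ps),\ |s|^2\big)\,ds\\&+\int\gamma(\theta)\,\big(0,\ (\theta-m_0)\otimes(p_\theta-p_{m_0}),\ |\theta-m_0|^2\big)\,\nu(\theta)\,d\theta.\end{aligned} \tag{13}$$
The term containing $\gamma$ follows from bounded convergence.

For the other term, put $Q=\sqrt n(q-p_m)$ and $\theta=m+u/\sqrt n$. The posterior density of $u$ is proportional to
$$\nu(\theta)\exp\big\{\sqrt n\,\log(p_\theta/p_m)\cdot Q-nD_{KL}(p_m\|p_\theta)\big\}.$$
For bounded $Q$, the exponent is at most $C|u|-c|u|^2$, by Pinsker's inequality and (12). For fixed $u$, it equals $\langle u,\psi_{m_0}\cdot Q\rangle-\frac12u^TJ(m_0)u+o(1)$. Dominated convergence gives $\sqrt n\,w=\lambda(Q)+o(1)$, uniformly for $Q$ in the support of $\varphi$.

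Now integrate over the prior in the variable $u$, which absorbs the factor $n^{d/2}$. For fixed $u$, $Q$ converges in distribution to $\Xi+\dot pu$. By (12) and Hoeffding's inequality, $Q$ lies in the support of $\varphi$ with probability at most $Ce^{-c|u|^2}$. Dominated convergence and the substitution $s=u+\lambda(\Xi)$ give (13).

The same argument shows that, for large $n$ and $m$ near $m_0$,
$$\mathbb E\{K_n(m,q)\,q(x)\}\ge c_0:=\tfrac14\min_\theta\nu(\theta)\cdot\min_{\theta,x'}p_\theta(x')\quad\text{for all }x. \tag{14}$$

*Step 2: duality.* For $\rho\ge0$, consider the convex set
$$\mathcal D_\rho=\{T(\varphi,\gamma)-(0,e,r):\ (\varphi,\gamma)\text{ a design},\ |e|\le\rho,\ r\ge0\}.$$
Let $\Delta_0<\Delta(m_0)$ be a real number, and put $z=(0,0,\nu(m_0)\Delta_0)$. We claim that $z$ is an interior point of $\mathcal D_\rho$ if either $\rho>0$ or $m_0$ is misled.

Otherwise, some nonzero linear functional
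$$L(t_1,t_2,t_3)=\alpha t_3-\langle b,t_1\rangle-\langle f,t_2\rangle$$
satisfies $L\le L(z)$ on $\mathcal D_\rho$. Here $f:\mathcal X\to\mathbb R^d$ has $\sum_xf(x)=0$, and $\langle f,s\otimes y\rangle=\langle s,f\cdot y\rangle$. Letting $r\to\infty$ gives $\alpha\ge0$. Since $\gamma$ can be concentrated near any point and scaled up,
$$\langle\theta-m_0,F(\theta)-F(m_0)\rangle\ge\alpha|\theta-m_0|^2\quad\text{for all }\theta\in\Theta. \tag{15}$$
With $A=F'(m_0)$, this implies $\operatorname{Sym}A\succeq\alpha I$. Hence
$$\Phi(s,y)=\alpha|s|^2-s^TAs-\langle s,b+f\cdot y\rangle$$
is concave in $s$. Taking $\gamma=0$ and optimizing over $\varphi$ and $e$ gives
$$\nu(m_0)\,\mathbb E\sup_s\Phi(s,G)+\rho|f|\le\alpha\,\nu(m_0)\Delta_0. \tag{16}$$
To justify the supremum, let $s_\tau(y)$ maximize $\Phi(s,y)-\tau|s|^2$, where $\tau>0$; it is affine in $y$. For $y\in\ker\lambda$, take $\varphi(y+\dot ps)=\chi(y)\,\sigma(s-s_\tau(y))$, where $\chi$ is a cutoff and $\sigma$ is a continuous probability density with compact support. Let $\sigma$ concentrate at zero, then let $\chi\uparrow1$, and finally let $\tau\downarrow0$. Since $\Phi(s_\tau(y),y)\ge\max_s\{\Phi(s,y)-\tau|s|^2\}\ge0$, monotone convergence applies.

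Suppose that $\alpha=0$. The supremum in (16) is nonnegative, and it is positive unless $b+f\cdot G=0$. Hence $b=0$, $\Gamma_f(m_0)=0$ and $\rho|f|=0$. Since $L\ne0$, we must have $f\ne0$ and $\rho=0$. Then $f-F(m_0)=AJ(m_0)^{-1}\psi_{m_0}$ with $A\ne0$, and (15) says that $m_0$ is not misled. This contradicts our hypothesis.

We may therefore take $\alpha=1$. By (15), $\tilde f=(1+\tau)f$ is a guide at $m_0$ for every $\tau>0$, and $B_{\tilde f}\succeq(1+\tau)B_f$ at $m_0$. Thus
$$\Delta(m_0)\le\mathbb E\sup_s\big\{-s^TB_{\tilde f}s-\langle s,\tilde f\cdot G\rangle\big\}\le(1+\tau)\,\mathbb E\sup_s\big\{-s^TB_fs-\langle s,f\cdot G\rangle\big\}.$$
As a function of $b$, the quantity $\mathbb E\sup_s\Phi(s,G)$ is convex and even, so it is smallest at $b=0$. By (16), $\Delta(m_0)\le(1+\tau)\Delta_0$. Letting $\tau\downarrow0$ contradicts the choice of $\Delta_0$ and proves the claim.

*Step 3: balancing at finite $n$.* Fix $\epsilon\in(0,1)$. Choose a nondegenerate simplex in $\mathcal D_\rho$ with $z$ in its interior. Write its vertices as $T(\varphi_j,\gamma_j)-(0,e_j,r_j)$, and let $\beta_j>0$ be the barycentric coordinates of $z$.

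Replace each $T(\varphi_j,\gamma_j)$ by the corresponding $T_n(m)$. By Step 1, for all large $n$ and all $m$ in a small closed ball $U$ around $m_0$, the point $z$ remains inside the perturbed simplex. Its coordinates $\beta_j(n,m)$ are continuous in $m$ and at most $(1+\epsilon)\beta_j$. Let $\widetilde K(m,q)$ be the combination of the kernels (II) with these weights. For $m\in U$, it satisfies (14) and
$$\mathbb E\{\widetilde Kw\}=0,\qquad\big|\mathbb E\{\widetilde K\,w\otimes q\}\big|\le\rho/n,\qquad n\,\mathbb E\{\widetilde K|w|^2\}\ge\nu(m_0)\Delta_0. \tag{17}$$

If $U$ is small enough, we also have
$$\int_Un^{d/2}\varphi_j\big(\sqrt n(q-p_m)\big)\,dm\le1+\epsilon\quad\text{for all }q\text{ and }j. \tag{18}$$
Indeed, suppose that the integrand is nonzero at some $m_1\in U$, and substitute $m=m_1+s/\sqrt n$. By (12), only $|s|\le C$ contributes. On that range, the argument of $\varphi_j$ is $\sqrt n(q-p_{m_1})-\dot ps+O(\operatorname{diam}U)$. Uniform continuity of $\varphi_j$ and the first design constraint give (18).

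*Step 4: the announcement.* Let $E$ be the interior of $\Theta$ if $\rho>0$, and the set of misled points if $\rho=0$. At each $m_0\in E$, apply Step 3 with $\Delta_0=\min\{\Delta(m_0),1/\epsilon\}-\epsilon$. The function $\Delta$ is upper semicontinuous by Step 1 of Appendix A, where separability was not needed for this fact. Hence all sufficiently small balls around $m_0$ satisfy
$$\nu\min\{\Delta,1/\epsilon\}\le\nu(m_0)\Delta_0+C\epsilon.$$
By Vitali's covering theorem, finitely many disjoint such balls cover $E$ up to a set of measure $\epsilon^2$. Define $\widetilde K$ on each ball as in Step 3, and set it to zero elsewhere.

For large $n$, (12) implies that, for each $q$, the $\varphi$-terms of at most one ball are nonzero. The $\gamma$-terms have total mass $O(1/n)$. By (18),
$$\int\widetilde K(m,q)\,dm\le(1+\epsilon)^2+O(1/n).$$
Therefore $K=(1+\epsilon)^{-3}\widetilde K$ is a sub-probability density for large $n$. Draw $a$ as described in (II). Let $\iota$ indicate that $a$ was drawn from $K$, and put $\mathcal F_i=\sigma(\iota,a,x_i)$.

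On $\{\iota=0\}$, we have $\mathbb E\{\theta\mid\mathcal F_i\}=M=a$. By exchangeability, $\mathbb P\{x_i=x\mid q\}=q(x)$. Hence, given $\iota=1$, $a=m$ and $x_i=x$,
$$\mathbb E\{\theta\mid\mathcal F_i\}-a=\frac{\mathbb E\{K(m,q)\,w\,q(x)\}}{\mathbb E\{K(m,q)\,q(x)\}}.$$
By (14) and (17), this has norm at most $\rho/(c_0n)$. Thus $a$ is a $\rho/(c_0n)$-agreement, and (17) gives
$$n\,\mathbb E|a-M|^2\ge(1+\epsilon)^{-3}\Big(\int_E\min\{\Delta,1/\epsilon\}\,\nu\,dm-C\epsilon\Big),$$
where $C$ depends only on $\nu$ and $\Theta$. Let $\epsilon$ tend to zero sufficiently slowly with $n$. The choice $\rho=\epsilon$ proves (i), and the choice $\rho=0$ proves (ii). $\square$

### D. Proof of Corollary 2, Characterization of Efficiency

Suppose that an interior point $m$ is not misled, and let $f$ be a guide at $m$. For every $\Lambda>0$, the statistic $f+\Lambda\psi_m$ is also a guide. Its residual variance is still $\Gamma_f(m)$, while its slope tends to infinity with $\Lambda$. Hence $\Delta(m)=0$. The integral in Theorem 3(ii) therefore equals $\bar\Delta$, and the limit follows from Theorem 1, (2) and (8).

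Now suppose that $(\theta-m)\,g(\theta,m)<0$. For a guide with slope $A=F'(m)>1$, the quantity
$$F(\theta)-F(m)=A\,g(\theta,m)+\mathbb E_\theta f_m^\perp$$
has the sign of $\theta-m$. Therefore $|\mathbb E_\theta f_m^\perp|\ge A|g(\theta,m)|$. The Cauchy–Schwarz inequality gives $|\mathbb E_\theta f_m^\perp|^2\le\chi^2(p_\theta\|p_m)\,\Gamma_f(m)$, where $\chi^2$ is the chi-square divergence. Since $A^2\ge4(A-1)$,
$$\Delta(m)\ge\frac{g(\theta,m)^2}{\chi^2(p_\theta\|p_m)}>0.$$
By continuity, one such pair produces an interval of such $m$. Thus $\bar\Delta=0$ exactly when $(\theta-m)\,g(\theta,m)\ge0$ for all pairs. This is the stated unimodality, because $\partial_m\mathbb E_\theta\log p_m=J(m)\,g(\theta,m)$. $\square$

### E. Proof of Theorem 4, A Few Large Data Sets

Both $J(m)$ and $\mathbb E_\theta\psi_m$ are proportional to $\mathbb En_i$, so $g$ depends only on $\ell$. Choose $r,C_1>0$ such that $\langle\theta-m,g(\theta,m)\rangle$ is at least $\frac12|\theta-m|^2$ when $|\theta-m|\le4r$, and at least $-C_1|\theta-m|^2$ always.

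Let $\hat\theta$ minimize, over $\Theta$, the distance between $\ell(\cdot|\theta)$ and the empirical distribution of $k$ samples. By (12) applied to $\ell$ and Hoeffding's inequality, uniformly in $\theta$,
$$\mathbb P_\theta\{|\hat\theta-\theta|\ge r\}\le Ce^{-ck},\qquad\mathbb E_\theta|\hat\theta-\theta|\le C/\sqrt k.$$
Fix $m$, and put $Y=(\hat\theta-m)\mathbb 1\{|\hat\theta-m|>2r\}$ and $R(\theta)=\mathbb E_\theta Y$. With $\Lambda=4C_1+2$, define
$$f=4J(m)^{-1}\psi_m+\frac{\Lambda}{\alpha_k}\mathbb 1\{n_i\ge k\}\,Y,$$
where $Y$ is computed from the first $k$ samples. Then
$$F(\theta)-F(m)=4g(\theta,m)+\Lambda\big(R(\theta)-R(m)\big).$$
We check (3) in three ranges of $v=\theta-m$. All error terms below vanish as $k\to\infty$, uniformly in $m$ and $\theta$.

- If $|v|\le r$, then $|R|+|R'|\le Cke^{-ck}$, because the score of $k$ samples is bounded by $Ck$. The left side of (3) is therefore at least $(2-o(1))|v|^2$, and $B_f(m)=3I+o(1)$.
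- If $r\le|v|\le4r$, we use $R(m)=o(1)$ and $R(\theta)=v\,\mathbb P_\theta\{|\hat\theta-m|>2r\}+o(1)$. The left side of (3) is at least $2|v|^2-o(1)$.
- If $|v|\ge4r$, the same formula holds and the probability in it tends to one. The left side of (3) is at least $(\Lambda-4C_1)|v|^2-o(1)=2|v|^2-o(1)$.

Thus, for $k\ge k_0$, the statistic $f$ is a guide at $m$ with $B_f(m)\succeq I$. Regression on the score removes the first term of $f$, so
$$\Delta(m)\le\tfrac14\operatorname{tr}\Gamma_f(m)\le\frac{\Lambda^2}{4\alpha_k}\,\mathbb E_m|Y|^2\le\frac{Ce^{-ck}}{\alpha_k}.\qquad\square$$

## REFERENCES

[1] R. J. Aumann, "Agreeing to disagree," *The Annals of Statistics*, vol. 4, no. 6, pp. 1236–1239, 1976.

[2] J. D. Geanakoplos and H. M. Polemarchakis, "We can't disagree forever," *Journal of Economic Theory*, vol. 28, no. 1, pp. 192–200, 1982.

[3] V. Borkar and P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Transactions on Automatic Control*, vol. 27, no. 3, pp. 650–655, 1982.

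[4] J. N. Tsitsiklis and M. Athans, "Convergence and asymptotic agreement in distributed decision problems," *IEEE Transactions on Automatic Control*, vol. 29, no. 1, pp. 42–50, 1984.

[5] E. Mossel, N. Olsman, and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

[6] P. DeMarzo and C. Skiadas, "On the uniqueness of fully informative rational expectations equilibria," *Economic Theory*, vol. 13, 1999.

[7] M. Ostrovsky, "Information aggregation in dynamic markets with strategic traders," *Econometrica*, vol. 80, no. 6, 2012.

[8] R. Frongillo, E. Neyman, and B. Waggoner, "Agreement implies accuracy for substitutable signals," arXiv:2111.03278, 2021.

[9] E. Mossel, A. Sly, and O. Tamuz, "From agreement to asymptotic learning," arXiv:1105.4765, 2011.

[10] E. Mossel, M. Mueller-Frank, A. Sly, and O. Tamuz, "Social learning equilibria," *Econometrica*, vol. 88, no. 3, 2020.

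[11] Y. Deshpande, E. Mossel, and Y. Sohn, "Agreement and statistical efficiency in Bayesian perception models," arXiv:2205.11561, 2022.

[12] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," *International Symposium on Information Processing in Sensor Networks*, pp. 63–70, 2005.

[13] S. Kar and J. M. F. Moura, "Asymptotically efficient distributed estimation with exponential family statistics," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[14] M. A. Rahimian and A. Jadbabaie, "Distributed estimation and learning over heterogeneous networks," arXiv:1611.03328, 2016.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] S. Aaronson, "The complexity of agreement," *ACM Symposium on Theory of Computing*, 2005.

[17] D. Bergemann and S. Morris, "Bayes correlated equilibrium and the comparison of information structures in games," *Theoretical Economics*, vol. 11, no. 2, 2016.

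[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] V. P. Godambe, "An optimum property of regular maximum likelihood estimation," *The Annals of Mathematical Statistics*, vol. 31, no. 4, 1960.
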